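# What Max-Variance Rank Fusion Learns: Sorted Scores, the Poincaré Constant, and a Label-Free Rule That Beats the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARC fuses the compound-prompt scores of a vision-language model by sorting them and projecting onto the direction of highest variance. We ask what this direction is and when it helps. For i.i.d. scores from any law with finite variance, the maximal variance converges to the Poincaré constant of the law. We also determine it up to universal factors for every number of prompts. Under Gaussian noise the fused score is always at least as reliable as the mean, and no other atomless noise law has this property. Reliability does not ensure good ranking. In SPARC's own model, with weak co-occurrence and low noise, the rule can rank images worse than the mean. A label-free split of the images repairs this. With many prompts, the split rule beats the mean at every noise level, and at low noise it beats every single rank and partial mean, even when these are tuned with labels.

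## 1. Introduction

To decide whether an image contains a cat, SPARC [1] scores prompts such as "cat and sofa" and "cat and dog". It sorts these scores and combines them with the unit weight vector that maximizes variance across images. The theory in [1] compares the two largest scores and shows that the better one depends on unknown parameters. This motivates adaptive weights, but leaves the weights actually used unanalyzed.

**Sorting Changes the Noise.** The rationale in [1] is that the direction of highest variance follows the signal when the signal dominates. However, sorted noise is strongly correlated and has a preferred direction of its own. What does the rule select, and is the result better than averaging?

**Our Approach.** We compare the covariance matrix of the order statistics, from both sides, with one quadratic form on functions of the rank. This gives two groups of results.

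**A. What the Rule Computes.** On i.i.d. scores it asymptotically maximizes $\operatorname{Var}g(X)/\mathbb E g'(X)^2$. Its variance tends to the Poincaré constant. When the top of the spectrum is isolated and simple, its weights tend to the derivative of the extremal function.

**B. When the Rule Helps.** A guaranteed advantage over the mean in reliability characterizes Gaussian noise. For ranking, we compute the limiting AUC of the rule and its competitors, exhibit a failure, and give a repair.

### 1.1. Related Work

**Spectra of Order Statistics.** Stephens [2] found asymptotic eigenvalues and eigenvectors for particular laws, notably the normal. Cahill et al. [3] study the top of the Gaussian spectrum in connection with max filtering. Tsoukanis [4] bounds the *smallest* eigenvalue for laws with bounded density. The limiting kernel is classical for quantile processes [5], and Bobkov and Ledoux [6] bound the trace of the finite matrix. We treat the largest eigenvalue for every law with finite variance and every sample size, allowing atoms, gaps and heavy tails. We know of no earlier result of this generality.

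**Variance Inequalities.** Our comparison combines the Hájek projection, applied to order statistics by Stigler [7], with the Efron–Stein inequality, applied to them by Boucheron and Thomas [8]. The link between the continuum kernel and Poincaré inequalities is known [9]. Our finite-sample formula is an analogue of Muckenhoupt's criterion [10]. The variance decomposition that we use for mixtures follows Chafaï and Malrieu [11].

**Score Fusion.** Di Tillio et al. [12] compare the information in single order statistics. Principal components of quantile functions are studied in [13]. Our question concerns the detection performance of the component learned from noisy sorted scores.

## 2. Method

*Setup.* An image has scores $s_1,\dots,s_m$ with mean $\bar s$. Let $R$ list them in increasing order, and put $L_w=w\cdot R$. A *max-variance direction* is a unit top eigenvector $w^*$ of $\operatorname{Cov}(R)$, signed so that $\sum_k w_k^*\ge0$. All covariances are population covariances. Like the theoretical analysis of ranks in [1], we consider compound scores alone, without singleton scores or debiasing.

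### 2.1. Pooled Fusion

The *pooled rule* is the rank fusion of [1]. It computes $w^*$ over all images and ranks them by $L_{w^*}$. The baselines in [1] are the mean, a single order statistic, and a *partial mean*, which averages the $k$ smallest scores.

### 2.2. Split Fusion

The *split rule* uses neither labels nor model parameters.

> **Algorithm 1: Split Fusion**
> 1. Set $\hat z=1$ if $\bar s>\mathbb E\bar s$, and $\hat z=0$ otherwise.
> 2. Compute a max-variance direction within each of the two groups.
> 3. Rank images first by $\hat z$, and then by their group's fused score.

## 3. Noise Model

Let $y\in\{0,1\}$ indicate that the target object is present. Let $z$ indicate that the model perceives it, and let $B_i$ indicate that it perceives the $i$-th companion object. The model of [1] is

$$s_i=\max(z,B_i)+\delta\min(z,B_i)+\sigma Z_i=z+d_zB_i+\sigma Z_i, \tag{1}$$

where $d_0=1$ and $d_1=\delta\in(0,1)$ is the AND-bonus. We call the images with a given value of $z$ a *stratum*. Within a stratum, the label affects only how often companions appear.

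**Theorem (informal).** *With Gaussian noise, pooled fusion has at least the signal variance of the normalized mean and at most its noise variance. With many prompts and weak co-occurrence, however, its weights are determined by $z$ and ignore $y$. Split fusion recovers the advantage and strictly improves on the AUC of the mean.*

### 3.1. Methodological Implications

A large leading eigenvalue need not indicate signal. For i.i.d. scores that carry no label information, it tends to the Poincaré constant, which can be very large for a bimodal law.

Pooled fusion does produce a "weakened max". At low noise, its weight on the highest ranks is $\delta$ times its weight on the lowest. This profile is the shift between the two strata, and it can be inefficient within them.

## 4. Comparison of Fusion Rules

We let $m\to\infty$, with the label changing the companion rate $p$ by order $m^{-1/2}$. This is the scale at which ranking within a stratum is neither trivial nor impossible. Each rule then has a *cost* in each stratum, defined in (2) below. Smaller cost means larger AUC.

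Put $a=d_z/\sigma$ and $\varepsilon=2\sqrt{p(1-p)}\,\varphi(a/2)/a$, where $\varphi$ is the standard normal density.

| Rule | Needs labels or parameters | Cost as $\sigma\to0$ |
|---|---|---|
| Likelihood ratio within strata (optimal) | yes | $\sim\frac{\pi}{2}\,\varepsilon\approx1.571\,\varepsilon$ |
| **Split fusion** | **no** | $\sim\frac{8\ln2}{\pi}\,\varepsilon\approx1.765\,\varepsilon$ |
| Best single rank | yes | $\sim2\varepsilon$ |
| Best partial mean | yes | $\ge c_p\,a^{-2}$, with $c_p>0$ |
| Mean | no | $=a^{-2}$ |
| Pooled fusion | no | $\sim\frac{4(1-p+p\delta^2)}{(1+\delta)^2}\,a^{-2}$ |

*Table 1. Costs within a stratum. The limit $m\to\infty$ is taken first.*

The cost of split fusion is exponentially smaller than that of the mean, and within 13% of the optimum. With $p=0.1$ and the value $\delta=0.56$ fitted in [1], pooled fusion costs about 53% more than the mean.

## 5. Conclusions

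Max-variance fusion of sorted scores solves a spectral-gap problem. Applied within strata, it exploits the two-level structure of compound scores and can outperform the best rank chosen with labels. The ranking results are asymptotic and concern model (1). We have run no experiments, and the results do not contradict the gains reported in [1] on real, non-exchangeable prompts. We do not know whether the maximal variance for i.i.d. scores is monotone in $m$.

## References

[1] K. Miller, A. Gangrade, S. Mishra, K. Saenko, V. Saligrama. SPARC: Score prompting and adaptive fusion for zero-shot multi-label recognition in vision-language models. arXiv:2502.16911, 2025.

[2] M. A. Stephens. Asymptotic properties for covariance matrices of order statistics. *Biometrika*, 1975.

[3] J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[4] E. Tsoukanis. Distortion of random max filters over reflection groups. arXiv:2611.00305.

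[5] E. del Barrio, E. Giné, F. Utzet. Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli*, 2005.

[6] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.

[7] S. Stigler. Linear functions of order statistics. *Ann. Math. Statist.*, 1969.

[8] S. Boucheron, M. Thomas. Concentration inequalities for order statistics. arXiv:1207.7209.

[9] G. Germain, Y. Swan. A note on one-dimensional Poincaré inequalities by Stein-type integration. arXiv:2112.02638.

[10] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 1972.

[11] D. Chafaï, F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2010.

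[12] A. Di Tillio, M. Ottaviani, P. N. Sørensen. Information comparison of order statistics, with applications to auctions and voting. arXiv:2607.10435.

[13] J. Bigot, R. Gouet, T. Klein, A. López. Geodesic PCA in the Wasserstein space. arXiv:1307.7721.

[14] A. Borovkov, S. Utev. On an inequality and a related characterization of the normal distribution. *Theory Probab. Appl.*, 1984.

[15] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

---

# Supplementary Material

## 6. Theory of Max-Variance Fusion

### 6.1. Theory Overview

Theorem 1 describes the covariance of sorted i.i.d. scores. Theorem 2 characterizes Gaussian noise. Theorems 3 and 4 give the ranking results. After the preliminaries, we state all four and then prove them in order.

### 6.2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. The *profile* of $w\in\mathbb R^m$ is the function $W_w$ equal to $\sqrt m\,w_k$ on $((k-1)/m,k/m]$. Thus $\|W_w\|=|w|$.

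Let $X\sim\mu$ have finite variance, distribution function $F$ and right-continuous quantile function $Q$. Let $\Sigma_m$ be the covariance matrix of $m$ sorted independent copies of $X$, and let $\Lambda_m(\mu)$ be its largest eigenvalue. The Poincaré constant $C_P(\mu)\in[0,\infty]$ is the least $C$ such that $\operatorname{Var}g(X)\le C\,\mathbb Eg'(X)^2$ for all Lipschitz $C^1$ functions $g$.

For $m\ge2$, set $n=\lceil\sqrt m\rceil$ and $u_j=j^2/(2n^2)$, and define

$$H_m(\mu)=m\,\mathbb E\big(Q(u_1)-X\big)_+^2+\max_{1\le i<n}\ i^2\sum_{j=i}^{n-1}\frac{(Q(u_{j+1})-Q(u_j))^2}{j}.$$

We use the following standard results.

- **Hájek and Efron–Stein.** Let $T$ be a square-integrable function of independent $X_i$, and put $\hat T=\sum_i(\mathbb E[T\mid X_i]-\mathbb ET)$. Then
$$\operatorname{Var}\hat T+\operatorname{Var}(T-\hat T)=\operatorname{Var}T\le\sum_i\mathbb E\operatorname{Var}(T\mid X_j,\,j\ne i).$$
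- **Poincaré inequalities.** They pass to product measures with the same constant. The standard normal has constant $1$, with equality only for affine functions. A nondegenerate law with $C_P(\mu)=\operatorname{Var}X$ is Gaussian [14].
- **Discrete Hardy inequality** [10]. For $\alpha_l\ge0$, the best constant in $\sum_l\alpha_l(\sum_{j\ge l}c_jx_j)^2\le A\sum_jx_j^2$ lies between $A'$ and $4A'$, where $A'=\max_i(\sum_{l\le i}\alpha_l)(\sum_{j\ge i}c_j^2)$.

Theorems 3 and 4 use the following assumption.

**Assumption 1.** The scores follow (1). The law of $(y,z)$ is fixed and gives positive probability to all four values. Given $(y,z)$, the $B_i$ are i.i.d. Bernoulli$(p+y\tau/\sqrt m)$, where $p\in(0,1)$ and $\tau>0$. The $Z_i$ are i.i.d. standard normal and independent of the other variables.

Put $v=p(1-p)$, and let $\Phi$ be the standard normal distribution function. A rule has *costs* $e_0,e_1\in[0,\infty]$ if the following hold for independent images as $m\to\infty$:

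1. An image with $z=1$ outranks one with $z=0$ with probability tending to $1$.
2. Within stratum $z$, a positive image outranks a negative one with probability tending to $\Phi(\tau/\sqrt{2(v+e_z)})$.

With $\pi^{(i,j)}=\Pr(z=i\mid y=1)\Pr(z=j\mid y=0)$, this gives

$$\mathrm{AUC}\to\pi^{(1,0)}+\sum_{z=0}^1\pi^{(z,z)}\,\Phi\Big(\frac{\tau}{\sqrt{2(v+e_z)}}\Big). \tag{2}$$

In Table 1, "best" means the infimum of the cost over sequences $k=k_m$ for which $k_m/m$ converges.

### 6.3. Formal Theorem Statements

**Theorem 1.** *Let $\mu$ be any law with finite variance.*

*(a) For every $m$, $\operatorname{Var}X\le\Lambda_m(\mu)\le C_P(\mu)$. Moreover $\Lambda_m(\mu)\to C_P(\mu)$, whether this is finite or infinite.*

*(b) Let $\check\mu$ be the law of $-X$. There is a universal constant $C$ such that, for all $m\ge2$,*

$$C^{-1}\big(H_m(\mu)+H_m(\check\mu)\big)\le\Lambda_m(\mu)\le C\big(H_m(\mu)+H_m(\check\mu)\big).$$

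*(c) Suppose that $C_P(\mu)<\infty$, and that $\mu$ has a density that is positive and continuous on an open interval and zero elsewhere. Let*

$$\lambda_j=\sup_{\dim\mathcal G=j}\ \min_{0\ne g\in\mathcal G}\frac{\operatorname{Var}g(X)}{\mathbb Eg'(X)^2},$$

*where $\mathcal G$ ranges over spaces of centered, locally absolutely continuous functions on that interval with $g'\in L^2(\mu)$. For each $j$, the $j$-th largest eigenvalue of $\Sigma_m$ tends to $\lambda_j$. If $\lambda_1>\lambda_2$, then $W_{w^*}\to g_1'\circ Q$ in $L^2$, where $g_1$ is the nondecreasing maximizer for $\lambda_1$ with $\mathbb Eg_1'(X)^2=1$.*

For example, (b) gives $\Lambda_m\asymp\min(mp,\sqrt{mp})$ for Bernoulli$(p)$ scores, uniformly in $p\le1/2$. For a Pareto law of fixed index $\alpha>2$ it gives $\Lambda_m\asymp m^{2/\alpha}$.

**Theorem 2.** *Let $s=\theta+\sigma Z$, where $\theta$ is any square-integrable random vector in $\mathbb R^m$. Let $Z$ be independent of $\theta$, with i.i.d. coordinates of atomless law $\eta$ and variance $1$. Define the reliability of a statistic $T$ by $\operatorname{rel}(T)=\operatorname{Var}(\mathbb E[T\mid\theta])/\operatorname{Var}T$.*

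*(a) If $\eta$ is Gaussian, then $\operatorname{rel}(L_{w^*})\ge\operatorname{rel}(\bar s)$ for every $m$, $\theta$ and $\sigma>0$.*

*(b) If $\eta$ is not Gaussian, then for all large $m$ and every $\theta$ with $\operatorname{Var}\sum_i\theta_i>0$, we have $\operatorname{rel}(L_{w^*})<\operatorname{rel}(\bar s)$ once $\sigma$ is large enough.*

**Theorem 3.** *Under Assumption 1, the mean has costs $\sigma^2/d_z^2$. The split rule has strictly smaller costs in both strata, for all $p,\tau,\delta$ and $\sigma>0$. For each fixed $k$, the $k$-th largest score has infinite costs.*

**Theorem 4.** *Under Assumption 1, the costs satisfy Table 1 as $\sigma\to0$ with the other parameters fixed. Consequently, for all sufficiently small $\sigma$:*

*(a) the split rule has larger AUC than every single rank and every partial mean, once $m$ is large;*

*(b) if $p\le1/2$, the pooled rule has smaller AUC than the mean, once $m$ is large.*

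### 6.4. Proof of Theorem 1

For a bounded Borel function $W$ on $(0,1)$, define

$$\mathcal K(W)=\iint\big(\min(u,u')-uu'\big)W(u)W(u')\,dQ(u)\,dQ(u').$$

By Fubini's theorem, this is the variance of $\int W(t)(1_{t\le U}-1_{t\le1/2})\,dQ(t)$ for a uniform variable $U$. Hence $\mathcal K(1)=\operatorname{Var}X$, and $\sqrt{\mathcal K}$ is a seminorm. The kernel is nonnegative, so $|W|\le V$ implies $\mathcal K(W)\le\mathcal K(V)$.

Write $X_i=Q(U_i)$ with independent uniform $U_i$. Let $\ell(u)=\#\{i\ge2:U_i<u\}$ and $\beta_k(u)=\Pr(\ell(u)=k-1)$. Then $\int_0^1\beta_k=1/m$. Define

$$V_w(u)=\sqrt m\,w_{\ell(u)+1},\qquad P_w=\mathbb EV_w=\sqrt m\sum_kw_k\beta_k,\qquad S_w=(\mathbb EV_w^2)^{1/2}.$$

These satisfy $\|P_w\|\le\|S_w\|=|w|$.

**Lemma 1.** *$\mathcal K(P_w)=\operatorname{Var}\hat L_w\le\operatorname{Var}L_w\le\mathbb E\,\mathcal K(V_w)\le\mathcal K(S_w)$.*

*Proof.* Fix $U_2,\dots,U_m$ and raise $U_1$ from $u$ to $u'$. The indicator $1_{t\le U_{(k)}}$ changes exactly when $u<t\le u'$ and $k=\ell(t)+1$. Therefore $L_w$ changes by $m^{-1/2}\int_{(u,u']}V_w\,dQ$. It follows that

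$$m\operatorname{Var}(L_w\mid U_2,\dots,U_m)=\mathcal K(V_w),\qquad m\operatorname{Var}\mathbb E[L_w\mid U_1]=\mathcal K(P_w).$$

Apply the Hájek and Efron–Stein bounds. The last inequality follows from $\mathbb EV_w(u)V_w(u')\le S_w(u)S_w(u')$. ∎

**Lemma 2.** *For every $\psi\in L^2(0,1)$, $\ \sup_{|w|\le1}\mathbb E\langle V_w-W_w,\psi\rangle^2\to0$.*

*Proof.* Since $\mathbb E\|V_w-W_w\|^2\le4$, it suffices to treat Lipschitz $\psi$. Let $0=t_0<t_1<\dots<t_m=1$ be the partition formed by $U_2,\dots,U_m$, and put $Y_k=t_k-t_{k-1}$. Then

$$\langle V_w-W_w,\psi\rangle=\sqrt m\sum_kw_k\big[\psi(k/m)(Y_k-1/m)+\xi_k\big],$$

where $|\xi_k|\le C(Y_k|t_k-k/m|+Y_k^2+m^{-2})$.

The vector $Y$ is Dirichlet$(1,\dots,1)$, so $\operatorname{Cov}(Y)\preceq m^{-2}I$. The first part of the sum therefore has second moment $O(1/m)$. Also $\mathbb EY_k^4=O(m^{-4})$, $\mathbb EY_k^8=O(m^{-8})$ and $\mathbb E(t_k-k/m)^4=O(m^{-2})$, uniformly in $k$. Thus $\mathbb E\xi_k^2=O(m^{-3})$. By Cauchy–Schwarz, the second part has second moment at most $m\sum_k\mathbb E\xi_k^2=O(1/m)$. ∎

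**Part (a).** Equal weights give $\Lambda_m\ge\operatorname{Var}X$. Sorting is a Euclidean contraction, so $L_w$ is $|w|$-Lipschitz. The product Poincaré inequality, applied to mollifications of $L_w$, gives $\Lambda_m\le C_P$.

Let $\Lambda=\liminf\Lambda_m$. It remains to show $C_P\le\Lambda$ when $\Lambda<\infty$. Take a continuous $W\ge0$ with compact support in $(0,1)$, and set $w_k=m^{-1/2}W(\frac{k-1}{m-1})$. Then $|w|\to\|W\|$, and $P_w$ is a Bernstein polynomial of $W$, so it converges uniformly to $W$. Lemma 1 yields

$$\mathcal K(W)\le\Lambda\|W\|^2.$$

By monotone convergence this holds for all bounded continuous $W\ge0$. Narrow tent functions show that $Q$ has no jumps. Hence $d(g\circ Q)=(g'\circ Q)\,dQ$ for Lipschitz $C^1$ functions $g$, and

$$\operatorname{Var}g(X)=\mathcal K(g'\circ Q)\le\mathcal K(|g'|\circ Q)\le\Lambda\,\mathbb Eg'(X)^2 .$$

**Part (b).** All constants in this part are universal. The intervals $I_j=(u_j,u_{j+1}]$, $0\le j<n$, partition $(0,1/2]$. Their lengths satisfy $|I_j|\asymp(j+1)/m$, and adjacent lengths differ by a factor of at most $3$. Let $A(\mu)$ be the supremum of $\mathcal K(V)/\|V\|^2$ over nonzero functions $V=\sum_jV_j1_{I_j}$ with $V_j\ge0$.

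*Step 1: $\Lambda_m\le C(A(\mu)+A(\check\mu))$.* For $u\le1/2$, binomial probabilities satisfy $\beta_k(u)\le C(1+mu)^{-1/2}$. Hence $|I_j|\sup_{I_j}\beta_k\le C/m$ for every $j$.

The function $\beta_k$ is unimodal. So for all but at most three $j$, its supremum on $I_j$ is at most its infimum on the adjacent interval nearer its maximum on $[0,1/2]$. Summing gives

$$\sum_j|I_j|\sup_{I_j}\beta_k\le3\int_0^1\beta_k+3C/m\le C'/m.$$

Since $S_w^2=m\sum_kw_k^2\beta_k$, the step function with values $V_j=\sup_{I_j}S_w$ has $\|V\|^2\le C'|w|^2$. Therefore $\mathcal K(S_w1_{(0,1/2]})\le C'A(\mu)|w|^2$. The reflection $u\mapsto1-u$ gives the same bound on $[1/2,1)$, with $\check\mu$ in place of $\mu$. Now use Lemma 1 and the triangle inequality for $\sqrt{\mathcal K}$.

*Step 2: $A(\mu)\le C\Lambda_m$.* Let $\mathcal A_j$ be the set of ranks $k$ with $|k-1-(m-1)u_j|\le2(j+1)$. It has at most $5(j+1)$ elements. Since $(m-1)/(2n^2)\ge1/16$, the sets $\mathcal A_i$ and $\mathcal A_j$ are disjoint when $|i-j|>96$.

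For $u\in I_j$, the variable $\ell(u)$ has mean within $j+1$ of $(m-1)u_j$ and variance at most $(j+1)^2/2$. Chebyshev's inequality gives $\sum_{k\in\mathcal A_j}\beta_k(u)\ge1/2$.

Given $V$, put $w=m^{-1/2}\sum_jV_j1_{\mathcal A_j}$. Then $|w|\le C\|V\|$ and $P_w\ge V/2$. Lemma 1 gives $\mathcal K(V)\le4\Lambda_m|w|^2$, as required. The same bound holds for $\check\mu$, because $\Lambda_m(\check\mu)=\Lambda_m(\mu)$.

*Step 3: $A(\mu)\asymp H_m(\mu)$.* On $(0,1/2]^2$ the kernel is within a factor $2$ of $\min(u,u')$. At the cost of another factor $2$, we may treat $I_0$ separately from the other intervals. For $I_0$,

$$\frac{\mathcal K(1_{I_0})}{|I_0|}\asymp m\int_0^{u_1}(Q(u_1)-Q(t))^2dt,$$

which is the first term of $H_m$. If $V_0=0$, put $q_j=Q(u_{j+1})-Q(u_j)$. Then $\|V\|^2\asymp m^{-1}\sum_j jV_j^2$, and

$$\mathcal K(V)\asymp\frac1m\sum_{i,j\ge1}\min(i,j)^2V_iq_iV_jq_j=\frac1m\sum_{l\ge1}(2l-1)\Big(\sum_{j\ge l}V_jq_j\Big)^2.$$

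The discrete Hardy inequality, with $\alpha_l=2l-1$ and $c_j=q_j/\sqrt j$, gives the second term of $H_m$.

**Part (c).** For $W\in L^2$, let $g_W$ be the centered function with $g_W'=W\circ F$. Then $\mathbb Eg_W'(X)^2=\|W\|^2$. Approximating by continuous compactly supported $W$ shows that $\mathcal K$ extends to a bounded form

$$\mathcal K(W)=\operatorname{Var}g_W(X)=\langle W,KW\rangle.$$

The $\lambda_j$ are the min–max values of the operator $K$.

For the lower bound, given $W$, choose $w$ so that $W_w$ is the orthogonal projection of $W$ onto profiles. Then $W_w\to W$. Lemma 2 shows that $P_w\to W$ weakly, and $\|P_w\|\le\|W\|$ makes the convergence strong. The maps involved are linear, so both convergences are uniform on the unit sphere of any $j$-dimensional space. By Lemma 1 and the min–max principle, the $j$-th eigenvalue of $\Sigma_m$ has limit inferior at least $\lambda_j$.

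For the upper bound, fix $c>\lambda_j$. The operator $K_0=(K-c)_+$ has rank at most $j-1$, and $K\preceq cI+K_0$. Lemmas 1 and 2 give, uniformly over unit $w$,

$$\operatorname{Var}L_w\le c+\mathbb E\langle V_w,K_0V_w\rangle=c+\langle W_w,K_0W_w\rangle+o(1). \tag{3}$$

The last inner product vanishes on a subspace of codimension at most $j-1$. So the limit superior is at most $c$, and we let $c\downarrow\lambda_j$.

If $\lambda_1>\lambda_2$, take $c\in(\lambda_2,\lambda_1)$. Then $K_0=(\lambda_1-c)W_1\otimes W_1$ for a unit eigenfunction $W_1$. We may take $W_1\ge0$, since $\mathcal K(|W|)\ge\mathcal K(W)$. Applying (3) to $w^*$ gives $\langle W_{w^*},W_1\rangle^2\to1$. The sign convention then gives $W_{w^*}\to W_1=g_1'\circ Q$. ∎

### 6.5. Proof of Theorem 2

**Part (a).** The statistic $\sqrt m\,\bar s$ is $L_w$ for a unit vector $w$, so $\operatorname{Var}L_{w^*}\ge\operatorname{Var}(\sqrt m\,\bar s)$. Since $L_{w^*}$ is $1$-Lipschitz, the Gaussian Poincaré inequality gives

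$$\operatorname{Var}(L_{w^*}\mid\theta)\le\sigma^2=\operatorname{Var}(\sqrt m\,\bar s\mid\theta).$$

The claim follows from $1-\operatorname{rel}(T)=\mathbb E\operatorname{Var}(T\mid\theta)/\operatorname{Var}T$.

**Part (b).** Rescale the scores to $t\theta+Z$, where $t=1/\sigma\to0$. The map $\Psi(x)=\mathbb E\operatorname{sort}(x+Z)$ is $1$-Lipschitz. The vector $Z$ almost surely has no ties, and its ordering is a uniform permutation. By dominated convergence,

$$\big(\Psi(tx)-\Psi(0)\big)/t\to\bar x\,(1,\dots,1).$$

This also holds in mean square at $x=\theta$. Hence, uniformly over unit $w$,

$$\operatorname{Var}\mathbb E[L_w\mid\theta]=t^2\Big[\Big(\sum_kw_k\Big)^2\operatorname{Var}\bar\theta+o(1)\Big].$$

Here $(\sum_kw_k)^2\le m$, with equality for the normalized mean. Also $\operatorname{Var}L_{w^*}\to\Lambda_m(\eta)$ and $\operatorname{Var}(\sqrt m\,\bar s)\to1$. Therefore

$$\limsup_{\sigma\to\infty}\frac{\operatorname{rel}(L_{w^*})}{\operatorname{rel}(\bar s)}\le\frac1{\Lambda_m(\eta)}.$$

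By Theorem 1(a) and [14], $\Lambda_m(\eta)\to C_P(\eta)>1$. ∎

### 6.6. Proof of Theorem 3

Fix a stratum, and put $a=d_z/\sigma$ and $X_i=(s_i-z)/\sigma$. This changes neither the rankings nor the max-variance direction within the stratum. Write $\Pr_y$ and $\mathbb E_y$ for the law and expectation given $y$ in this stratum. Under $\Pr_0$, the $X_i$ are copies of $X=aB+Z$, whose density is

$$f=f_0+f_1,\qquad f_0(x)=(1-p)\varphi(x),\qquad f_1(x)=p\,\varphi(x-a).$$

For a function $g$, define

$$D(g)=\mathbb Eg(a+Z)-\mathbb Eg(Z),\qquad N(g)=\mathbb E\operatorname{Var}(g(X)\mid B),\qquad \mathcal E(g)=\frac{N(g)}{D(g)^2}.$$

Then $\operatorname{Var}g(X)=vD(g)^2+N(g)$.

Let $\Delta(x)=\Phi(x)-\Phi(x-a)$ and $\psi=(\Delta/f)\circ Q$. The Mills ratio bound gives

$$\frac{\Delta(x)}{f(x)}\le\frac{C_p}{1+\operatorname{dist}(x,[0,a])}\qquad\text{for }x\notin(0,a). \tag{4}$$

So $\psi$ is positive, bounded and nonconstant. Moreover $D(g_W)=\int g_W'\Delta=\langle W,\psi\rangle$.

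**Lemma 3.** *We have $K=v\,\psi\otimes\psi+M$, where $\langle W,MW\rangle=N(g_W)$. The operator $M$ is compact and $0\preceq M\preceq I$. The equality $\langle W,MW\rangle=\|W\|^2$ holds exactly for constant $W$.*

*Proof.* The decomposition is the variance identity above. The bound and its equality case follow from the Gaussian Poincaré inequality on each mixture component.

For compactness, note that $W\mapsto W\circ F$ is bounded into the $L^2$ space of each component. In that space, taking the centered antiderivative sends the $j$-th normalized Hermite polynomial to $(j+1)^{-1/2}$ times the next one, so it is a compact map. The form $N(g_W)$ is a weighted sum of the squared norms of these two compact images of $W$. ∎

Let $h=(\varphi(\cdot-a)-\varphi)/f$. This function is bounded and centered, and $\operatorname{Cov}(g(X),h(X))=D(g)$. The likelihood ratio of $\Pr_1$ to $\Pr_0$ is $\prod_i(1+\tau h(X_i)/\sqrt m)$. Under $\Pr_0$ its logarithm is

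$$\tau m^{-1/2}\sum_ih(X_i)-\tfrac12\tau^2\,\mathbb Eh(X)^2+o_P(1).$$

The central limit theorem and Le Cam's third lemma [15, Ch. 6] now give the following implication for square-integrable $g$:

$$T=m^{-1/2}\sum_i\big(g(X_i)-\mathbb Eg(X)\big)+o_{\Pr_0}(1)\ \Longrightarrow\ T\xrightarrow{d}\mathcal N\big(y\tau D(g),\operatorname{Var}g(X)\big)\text{ under }\Pr\nolimits_y. \tag{5}$$

When $D(g)>0$, such a statistic therefore has cost $\mathcal E(g)$ within the stratum.

**Lemma 4.** *Let $|w|\le1$ and $T=L_w-\mathbb E_0L_w$. Then $\mathbb E_y|T|^3$ is bounded uniformly in $w$ and $m$. If $W_w\to W$ weakly, then (5) applies with $g=g_W$, and the first two moments converge.*

*Proof.* The Poincaré constant $C_P$ of $f$ is finite by Lemma 3. The product inequality gives $\mathbb E_0T^2\le C_P$ and $\operatorname{Var}_0(T^2)\le4C_P\,\mathbb E_0T^2$. So $\mathbb E_0T^4$ is bounded. The likelihood ratio has fourth moment $(1+O(1/m))^m=O(1)$. Hölder's inequality now bounds $\mathbb E_1|T|^3$.

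Under $\Pr_0$, Lemma 1 gives

$$\operatorname{Var}(L_w-\hat L_w)\le\mathbb E\mathcal K(V_w)-\mathcal K(P_w)=\mathbb E\,\mathcal K(V_w-P_w).$$

This tends to zero by Lemma 2, after approximating the compact operator $K$ by operators of finite rank. The proof of Lemma 1 shows that $\hat L_w=m^{-1/2}\sum_ig_{P_w}(X_i)$. Finally, $P_w\to W$ weakly, so compactness gives $\mathcal K(P_w-W)\to0$. This proves the expansion in (5). The third-moment bound gives convergence of the first two moments. ∎

**Lemma 5.** *Suppose a statistic depends only on the $o(m)$ smallest scores, or only on the $o(m)$ largest. Then the total variation distance between its laws under $\Pr_0$ and $\Pr_1$ tends to zero.*

*Proof.* Consider the smallest scores, and fix $c$. With probability tending to one under both laws, the statistic is unchanged if each $X_i$ is replaced by $\min(X_i,c)$. The chi-squared divergence for one censored observation is at most

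$$\frac{\tau^2\|h\|_\infty^2}{m}\cdot\frac{F(c)}{1-F(c)}.$$

For $m$ observations it is therefore at most $\exp(\tau^2\|h\|_\infty^2F(c)/(1-F(c)))-1$. Let $c\to-\infty$. The largest scores are handled in the same way. ∎

**Ordering the strata.** In the original units, let

$$\Gamma=\mathbb E[R\mid y=0,z=1]-\mathbb E[R\mid y=0,z=0].$$

Changing $z$ from $0$ to $1$ raises each score by $1$ or $\delta$. It therefore raises each order statistic by an amount in $[\delta,1]$, so $\Gamma\in[\delta,1]^m$.

Suppose $w\ge0$ and $\sum_kw_k=1$. Then $\|W_w\|\le1$ and $\int|W_w|=m^{-1/2}$, so $W_w\to0$ weakly. By Lemma 4, $L_w-\mathbb E[L_w\mid y=0,z]\to0$ in probability under either label. Since $w\cdot\Gamma\ge\delta$, the mean, all single ranks and all partial means order the strata as required.

The mean corresponds to $g(x)=x$ and has cost $a^{-2}$. By Lemma 5, the $k$-th largest score has infinite cost for fixed $k$.

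**The split rule.** The conditional mean of $\bar s$ tends to $p$ in stratum $0$ and to $1+\delta p$ in stratum $1$. The limit of $\mathbb E\bar s$ lies strictly between these values. Sub-Gaussian concentration gives $\Pr(\hat z\ne z)\le Ce^{-cm}$, so the split rule orders the strata correctly. Since $\mathbb E|R|^4=O(m^2)$, conditioning on $\hat z$ instead of $z$ changes the covariance matrix by $o(1)$ in operator norm.

Set $\kappa=v+\tau^2\operatorname{Var}(y\mid z)$ and $\tilde K=\kappa\,\psi\otimes\psi+M$. If $|w|\le1$ and $W_w\to W$ weakly, Lemma 4 gives, in rescaled units,

$$\operatorname{Var}(L_w\mid z)\to\langle W,\tilde KW\rangle. \tag{6}$$

Let $\lambda$ be the top eigenvalue of $\tilde K$. Testing with $W=1$ gives $\lambda\ge\kappa a^2+1$. All other eigenvalues are at most $\|M\|=1$, so $\lambda$ is simple. The form $\mathcal K(W)+(\kappa-v)\langle W,\psi\rangle^2$ does not decrease when $W$ is replaced by $|W|$. Thus the unit eigenfunction $W_*$ can be taken nonnegative.

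Apply (6) first to profiles converging to $W_*$, and then to the max-variance directions. Every weak limit point $W$ of the latter satisfies $\|W\|\le1$, $\int W\ge0$ and $\langle W,\tilde KW\rangle\ge\lambda$. Hence $W=W_*$. By Lemma 4, the split rule has cost $N_*/D_*^2$, where

$$D_*=\langle W_*,\psi\rangle>0,\qquad N_*=\langle W_*,MW_*\rangle.$$

Lemma 3 implies $M1=1$. Since $\psi$ is nonconstant, $1$ is not an eigenfunction of $\tilde K$. So $W_*$ is nonconstant, and $N_*<1$. Finally,

$$\kappa D_*^2+N_*=\lambda\ge\kappa a^2+1$$

forces $D_*>a$. Thus $N_*/D_*^2<a^{-2}$. ∎

### 6.7. Proof of Theorem 4

We keep the notation of Section 6.6 and let $a\to\infty$. Constants may depend on $p$.

The functions $f_0$ and $f_1$ cross at $x_*=a/2+a^{-1}\ln\frac{1-p}{p}$. Their common value $b$ there satisfies $b\sim\sqrt v\,\varphi(a/2)$, so $2b/a\sim\varepsilon$. Substituting $x=x_*+2t/a$ gives, for fixed $t$,

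$$f_0/b=e^{-t(x+x_*)/a}\to e^{-t},\qquad f_1/b=e^{t(2a-x-x_*)/a}\to e^{t}.$$

For large $a$ and all $x\in[0,a]$, it follows that

$$\min(f_0,f_1)\le be^{-|t|/3},\qquad\max(f_0,f_1)\ge be^{|t|/3}. \tag{7}$$

The integral of $\min(f_0,f_1)$ outside $[0,a]$ is $O(e^{-a^2/2})$. Dominated convergence therefore gives

$$\int\min(f_0,f_1)\sim\varepsilon\int e^{-|t|}dt=2\varepsilon,\qquad r:=\int\frac{f_0f_1}{f}\sim\varepsilon\int\frac{dt}{2\cosh t}=\frac\pi2\varepsilon. \tag{8}$$

**Case 1: the likelihood ratio.** This rule ranks by $\hat z$ and then by the likelihood ratio. It is optimal within strata by the Neyman–Pearson lemma. By (5), its cost is $\mathcal E(h)=1/\mathbb Eh^2-v$. Since $h=(f_1/f-p)/v$, we have $\mathbb Eh^2=(v-r)/v^2$. The cost is $vr/(v-r)\sim\frac\pi2\varepsilon$.

**Case 2: the split rule.** Put $J=\|\psi\|^2=\int\Delta^2/f$ and $G(x)=\int_0^x\Delta/f$. By (4), (7) and dominated convergence,

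$$J\sim G(a)\sim\frac{\pi}{ab},\qquad \gamma(x):=\frac{G(x)}{G(a)}\to\frac2\pi\arctan e^t\quad\text{for fixed }t.$$

We first reduce the cost to $\mathcal E(\gamma)$. Write $\|W\|_M=\langle W,MW\rangle^{1/2}$. The eigenvalue equation is $\lambda W_*-MW_*=\kappa D_*\psi$, and $\|MW_*\|_M\le\|W_*\|_M$. Hence

$$(\lambda-1)\sqrt{N_*}\le\kappa D_*\|\psi\|_M\le(\lambda+1)\sqrt{N_*}.$$

Also $\kappa J\le\lambda\le\kappa J+1$ and $J\to\infty$. It follows that

$$N_*/D_*^2\sim\|\psi\|_M^2/J^2=\mathcal E(\gamma).$$

Since $D(\gamma)=J/G(a)\to1$, it remains to compute $N(\gamma)$. We bound $\gamma$ on three ranges.

- On $[0,x_*]$ we have $G(x)\le\int_0^x1/f_0\le C/((1+x)f_0(x))$. Thus $\gamma f_0\le Cab/(1+x)$. Considering $x\ge a/4$ and $x<a/4$ separately gives $a/(1+x)\le C(1+|t|)$. By (7), $\gamma^2f_0\le Cb(1+|t|)^2e^{-|t|/3}$.
- On $[x_*,a]$ we have $\gamma^2f_0\le\gamma f_0\le be^{-|t|/3}$.
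- Outside $[0,a]$, (4) gives $|\gamma|\le Cab|x|$ for $x<0$ and $0\le\gamma\le1+Cab(x-a)$ for $x>a$. These ranges contribute $O(ab)$ to $\int|\gamma|f_0$ and $O(a^2b^2)$ to $\int\gamma^2f_0$.

So $\int|\gamma|f_0=O(ab\ln a)$, whose square is $o(\varepsilon)$. Dominated convergence yields

$$(1-p)\operatorname{Var}\gamma(Z)\sim\varepsilon\,\frac4{\pi^2}\int_{\mathbb R}e^{-t}\arctan^2(e^t)\,dt=\frac{4\ln2}{\pi}\,\varepsilon.$$

Here we used $\int_0^\infty x^{-2}\arctan^2x\,dx=\pi\ln2$. The reflection $x\mapsto a-x$, $p\mapsto1-p$ exchanges the components and replaces $\gamma$ by $1-\gamma$. The other component therefore contributes the same amount, and the cost is asymptotic to $\frac{8\ln2}{\pi}\varepsilon$.

**Case 3: a single rank.** Count ranks from the bottom, and let $k_m/m\to u$. If $u\in\{0,1\}$, the cost is infinite by Lemma 5. Otherwise put $c=Q(u)$. The standard expansion of sample quantiles [15, Ch. 21] is

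$$\sqrt m\,f(c)\big(X_{(k_m)}-Q(k_m/m)\big)=m^{-1/2}\sum_i\big(1_{X_i>c}-(1-u)\big)+o_{\Pr_0}(1).$$

Let $\alpha_0=1-\Phi(c)$ and $\alpha_1=\Phi(c-a)$. By (5), the cost is

$$\frac{(1-p)\alpha_0(1-\alpha_0)+p\,\alpha_1(1-\alpha_1)}{(1-\alpha_0-\alpha_1)^2}\ \ge\ (1-p)\alpha_0+p\,\alpha_1\ \ge\ \int\min(f_0,f_1).$$

Both inequalities are asymptotically sharp at $c=x_*$. By (8), the best cost is asymptotic to $2\varepsilon$.

**Case 4: a partial mean.** If $k_m/m\to0$, Lemma 5 applies. Otherwise Lemma 4 gives cost $\mathcal E(g)$ with $g(x)=\min(x,c)$ for some $c\in(-\infty,\infty]$.

If $c\ge0$, then $D(g)\le a$ and $N(g)\ge(1-p)\operatorname{Var}\min(Z,0)$.

If $c<0$, let $Y=(c-Z)_+$. Then $D(g)\le\mathbb EY$. Since $\Pr(Y>0)\le1/2$, Cauchy–Schwarz gives $\operatorname{Var}Y\ge(\mathbb EY)^2$, so $\mathcal E(g)\ge1-p$.

In both cases the cost is at least $c_pa^{-2}$ for $a\ge1$.

**Case 5: the pooled rule.** We return to the original units. Let $F_z$ and $Q_z$ be the distribution and quantile functions of $z+d_zB+\sigma Z$, with $B\sim$ Bernoulli$(p)$.

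First fix $\sigma$. The moment bound in Lemma 4 gives, uniformly over unit $w$,

$$\sqrt{\operatorname{Var}L_w}=\sqrt{\operatorname{Var}z}\;|w\cdot\Gamma|+O(1).$$

Since $|\Gamma|\ge\delta\sqrt m$, this and the sign convention imply $|w^*-\Gamma/|\Gamma||\to0$. In particular $w^*\cdot\Gamma\to\infty$, so the rule orders the strata correctly.

Consistency of sample quantiles and the bounded coupling of the two strata give

$$\Gamma_{\lceil mu\rceil}\to\omega(u):=Q_1(u)-Q_0(u)\in[\delta,1].$$

Hence $W_{w^*}\to\omega/\|\omega\|$. By Lemma 4, the cost in stratum $z$ is $N_z/D_z^2$, where $g_z'=\omega\circ F_z$ and

$$D_z=\mathbb E\big[g_z(z+d_z+\sigma Z)-g_z(z+\sigma Z)\big],\qquad N_z=\mathbb E\operatorname{Var}\big(g_z(z+d_zB+\sigma Z)\mid B\big).$$

Now let $\sigma\to0$. Locally uniformly, $\omega\to1$ on $(0,1-p)$ and $\omega\to\delta$ on $(1-p,1)$. So $g_z'(z+\sigma t)\to1$ and $g_z'(z+d_z+\sigma t)\to\delta$ for each $t$. Since $|g_z'|\le1$, dominated convergence gives

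$$N_z\sim\sigma^2(1-p+p\delta^2),\qquad D_z=\int_z^{z+d_z}g_z'+O(\sigma).$$

To evaluate the last integral, fix $t\in(0,\delta/2)$. For either $z$, both $1-p-F_z(z+t)$ and $F_z(z+d_z-t)-(1-p)$ equal $\exp(-(t^2+o(1))/(2\sigma^2))$. Comparing these exponents and using monotonicity, the map $\mathcal T=Q_1\circ F_0$ satisfies

$$\mathcal T(x)\to\begin{cases}1+x,&0<x<\delta/2,\\ 1+\delta/2,&\delta/2\le x\le1-\delta/2,\\ \delta+x,&1-\delta/2<x<1.\end{cases}$$

We have $g_0'(x)=\mathcal T(x)-x$, whose integral over $(0,1)$ tends to $(1+\delta)/2$. Likewise $g_1'(x)=x-\mathcal T^{-1}(x)$ tends to $1$ on the first half of $(1,1+\delta)$ and to $\delta$ on the second half. Thus $D_z\to d_z(1+\delta)/2$ in both strata. This gives the last row of Table 1.

**Consequences.** We have $8\ln2/\pi<2$ and $\varepsilon=o(a^{-2})$. So for small $\sigma$, the split rule's cost is strictly below the infima in Cases 3 and 4, in both strata. Every sequence $k_m/m$ has a convergent subsequence, so (2) gives (a).

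If $p\le1/2$, then

$$4(1-p+p\delta^2)\ge2(1+\delta^2)>(1+\delta)^2.$$

So for small $\sigma$ the pooled rule costs more than the mean in both strata, and (2) gives (b). ∎
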